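# A Short Proof of the Symmetric Equilibrium Theorem for Multi-Population Resource Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations that draw on one resource can exhaust it when each pursues its own benefit. Vahmian and Paarporn modeled this as a game in which $M$ agents set the extraction rates of their populations. Their main theorem states that, when one further population follows a responsible policy and total extraction is limited by the resource's capacity, the game has a unique symmetric Nash equilibrium, given in closed form. We give a short, self-contained proof for every $M$ and the full parameter range of that theorem. A single identity for the marginal utility gives concavity, uniqueness and the formula, and no best response has to be computed. We also correct a misprinted coefficient in the formula and determine all pure equilibria of the constrained game.

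## I. Introduction

Whether a common resource survives depends on the incentives of its users, and those incentives change as the resource declines. Feedback-evolving games describe this loop for a single population [2]. Vahmian and Paarporn [1] added a second level of decision-making. One "responsible" population restores the resource, while $M$ high-level agents choose how quickly their own "greedy" populations extract it.

The main result of [1], its Theorem 4.1, identifies the unique symmetric equilibrium of this *resource extraction game* under a capacity constraint. Its proof has three stages. It establishes concavity from a second derivative, derives the best response in three parameter cases, and solves a fixed-point equation containing a square root. Each of the last two stages leads to a quadratic that can have two positive roots, one of which must be excluded.

Our contribution is to replace these stages with one identity (Lemma 4.1). The resource level is a ratio of two affine functions, and we write the marginal utility in terms of the denominator. In this variable its monotonicity is evident. The equilibrium condition becomes a quadratic with only one positive root, so no root has to be tested for feasibility. This proves the theorem on its whole parameter range (Theorem 4.1). The one change to the statement is that a coefficient printed as $4M^2$ in [1] must be $4M$, as an example shows. The same argument determines the asymmetric pure equilibria of the constrained game (Proposition 5.1).

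**Related works:** Paarporn and Nelson [3] solved the case $M=1$. We know of no proof for general $M$ other than the one in [1]. The game is a Cournot oligopoly with a shared capacity, and reducing such a game to a monotone equation in total output is a classical idea [4]. Uniqueness for oligopolies with concave industry revenue is proved in [5], and more simply in [6]. Those results do not supply the threshold or the formula needed here.

Payoffs of ratio form also arise in rent-seeking contests [7]. The closest calculation to ours is by Sonin, Gaitsgori and Malinovsky [8, Eqs. (2.3), (4.2)], who obtain a quadratic for the denominator of such a payoff in an allocation game. We observe that a partial fraction makes the same device work for the extraction game, whether its denominator increases or decreases. Our proofs invoke none of these results.

Sections II and III recall the model. Section IV proves the theorem, and Section V treats the remaining equilibria.

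## II. Preliminary: single population

Let $x\in[0,1]$ be the fraction of low consumers in a population, and let $n\in[0,1]$ be the resource level. With restoration rate $\theta$ and extraction rate $\alpha$, the feedback-evolving game of [2] is

$$
\dot x=x(1-x)\,g(x,n),\qquad \dot n=n(1-n)\big(\theta x-\alpha(1-x)\big).
$$

The payoff advantage of low consumption is

$$
\begin{aligned}
g(x,n)&=(1-n)\big[\delta_{RT0}\,x+\delta_{SP0}(1-x)\big]-n\big[\delta_{TR1}\,x+\delta_{PS1}(1-x)\big]\\
&=axn+bx+cn+d,
\end{aligned}
$$

where, in the notation of [1],

$$
\begin{aligned}
a&:=\delta_{SP0}-\delta_{RT0}+\delta_{PS1}-\delta_{TR1}, & b&:=\delta_{RT0}-\delta_{SP0},\\
c&:=-(\delta_{PS1}+\delta_{SP0}), & d&:=\delta_{SP0}.
\end{aligned}
$$

The pair $(\delta_{SP0},\delta_{RT0})$ is the population's *environmental policy*. Throughout, we work in the parameter range of [1, Theorem 4.1].

**Assumption 1.** The parameters $\alpha,\theta,\delta_{TR1},\delta_{PS1},\delta_{SP0}$ are positive, and

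$$
\max\Big\{-\frac{\theta}{\alpha}\delta_{SP0},\,-\delta_{TR1}\Big\}\le\delta_{RT0}\le\frac{\delta_{TR1}}{\delta_{PS1}}\delta_{SP0}.
$$

The upper bound says that

$$
Y:=bc-ad=\delta_{TR1}\delta_{SP0}-\delta_{RT0}\delta_{PS1}\ge 0. \tag{1}
$$

The policies in this range with $Y>0$ are called *responsible*.

## III. Model: the extraction game with a shared capacity

Now let $M\ge1$ greedy populations extract the same resource at rates $\alpha_1,\dots,\alpha_M\ge0$. Write $\bar\alpha:=\sum_i\alpha_i$, $\bar\alpha_{-i}:=\bar\alpha-\alpha_i$ and $\sigma:=\alpha+\theta$. When the total rate is $s$, the steady-state equations $\theta x=\alpha(1-x)+s$ and $g(x,n)=0$ give the resource level

$$
R(s):=\frac{b\,x(s)+d}{q(s)},\qquad x(s):=\frac{\alpha+s}{\sigma},\qquad q(s):=-\big(a\,x(s)+c\big). \tag{2}
$$

The stability of this state is studied in [1], [3] and is not needed here. The *capacity* of the resource is

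$$
L:=\begin{cases}
\theta, & \text{if }\delta_{RT0}>0,\\[1mm]
\dfrac{\theta\delta_{SP0}+\alpha\delta_{RT0}}{\delta_{SP0}-\delta_{RT0}}, & \text{if }\delta_{RT0}\le0.
\end{cases}
$$

Assumption 1 gives $0\le L\le\theta$, so $x(s)\in(0,1]$ for $s\in[0,L]$.

The numerator of $R$ is $\delta_{RT0}x+\delta_{SP0}(1-x)$. It is positive on $[0,L]$ if $\delta_{RT0}>0$, and otherwise it decreases to zero at $s=L$. The denominator exceeds it by $\delta_{TR1}x+\delta_{PS1}(1-x)>0$. Hence

$$
q>0\quad\text{and}\quad R\ge0\quad\text{on }[0,L].
$$

**Definition 1** ([1, Eqs. (10)–(13)]). In the *resource extraction game* $\mathcal E_M^*$, player $i$ has utility $U_i:=\alpha_iR(\bar\alpha)$. A profile of nonnegative rates is *feasible* if $\bar\alpha\le L$. A feasible profile is a *Nash equilibrium* if each $\alpha_i$ maximizes $U_i$ over $[0,L-\bar\alpha_{-i}]$ with the other rates fixed.

The boundary $Y=0$ is included in the theorem of [1], although it is not a responsible policy. We define $R$ there by the same formula (2), as in [3, Eq. (11)].

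## IV. Analysis and Main Results

Suppose that the total rate is $s$, and that $N$ players share the part $s-u$ of it equally. Each of them then has marginal utility

$$
\Phi_{N,u}(s):=R(s)+\frac{s-u}{N}\,R'(s).
$$

The choice $(N,u)=(1,\bar\alpha_{-i})$ describes a unilateral deviation. The choice $(N,u)=(M,0)$ describes the symmetric profiles. One lemma covers both.

**Lemma 4.1.** *Under Assumption 1, for $N\ge1$ and $u,s\in[0,L]$,*

$$
-a\,\Phi_{N,u}(s)=b+\frac YN\left(\frac{N-1}{q(s)}+\frac{q(u)}{q(s)^2}\right). \tag{3}
$$

*The function $\Phi_{N,u}$ is strictly decreasing if $Y>0$, and is a positive constant if $Y=0$.*

*Proof.* From (1) and (2),

$$
-aR(s)=b+\frac{Y}{q(s)},\qquad R'(s)=-\frac{Y}{\sigma q(s)^2},\qquad a(s-u)=\sigma\big(q(u)-q(s)\big).
$$

Substituting these into $-a\Phi_{N,u}$ gives (3).

Let $Y>0$. The right side of (3) has the form $h(q(s))$ with $h'<0$ on $(0,\infty)$, and $q'=-a/\sigma$. If $a\ne0$, this gives $\Phi_{N,u}'=h'(q)/\sigma<0$. If $a=0$, then $R'$ is a negative constant and $\Phi_{N,u}'=(1+1/N)R'<0$. Finally, $Y=0$ implies $R'=0$ and $\delta_{RT0}>0$, so $\Phi_{N,u}=R>0$. ∎

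To state the theorem, put $q_0:=q(0)=-\frac{\partial g}{\partial n}\big(\frac{\alpha}{\alpha+\theta}\big)$ and $\lambda:=\theta/(M\sigma)$, and define

$$
C_M:=\frac12\Big[-(\delta_{TR1}+\lambda\delta_{PS1})+\sqrt{(\delta_{TR1}+\lambda\delta_{PS1})^2+4\lambda\delta_{TR1}\delta_{SP0}}\Big]>0.
$$

This is the threshold written $C(\frac{M-1}{M}\theta;\delta_{SP0})$ in [1].

**Theorem 4.1** ([1, Theorem 4.1], with one coefficient corrected). *Under Assumption 1, for every $M\ge1$, the game $\mathcal E_M^*$ has exactly one symmetric Nash equilibrium $(\alpha^*,\dots,\alpha^*)$.*

*1) If $\delta_{RT0}\ge C_M$, then $\alpha^*=\theta/M$.*

*2) If $\delta_{RT0}<C_M$, then $b<0<Y$ and*

$$
\alpha^*=\begin{cases}
E_+, & \text{if } a<0,\\
E_-, & \text{if } a>0,\\[1mm]
\dfrac1{M+1}\,\dfrac{\theta\delta_{SP0}+\alpha\delta_{RT0}}{\delta_{SP0}-\delta_{RT0}}, & \text{if } a=0,
\end{cases} \tag{4}
$$

*where, with $\beta:=-Y/b$,*

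$$
E_\pm:=\frac{\sigma}{2M^2}\left[\frac{2Mq_0-(M-1)\beta}{a}\pm\frac{\sqrt\Delta}{|a|}\right],\qquad \Delta:=(M-1)^2\beta^2+4M\beta q_0. \tag{5}
$$

*Proof.* Write $\Phi:=\Phi_{M,0}$.

**Existence and uniqueness.** Player $i$'s marginal utility is $\Phi_{1,\bar\alpha_{-i}}(\bar\alpha)$. It is nonincreasing in $\alpha_i$ by Lemma 4.1, and at $\alpha_i=0$ it equals $R(\bar\alpha_{-i})\ge0$. A feasible profile is therefore an equilibrium if and only if, for every $i$,

$$
R(\bar\alpha)+\alpha_iR'(\bar\alpha)\ge0,\quad\text{with equality if }\bar\alpha<L. \tag{6}
$$

For the symmetric profile with total $s$, this reads

$$
\Phi(s)\ge0,\quad\text{with equality if }s<L. \tag{7}
$$

The function $\Phi$ is continuous and $\Phi(0)\ge0$. By Lemma 4.1, (7) thus has exactly one solution $s^*=M\alpha^*$ in $[0,L]$. It is $L$ if $\Phi(L)\ge0$, and it is the zero of $\Phi$ if $\Phi(L)\le0$.

**The threshold.** If $\delta_{RT0}\le0$, then $\delta_{RT0}<C_M$, and $\Phi(L)\le R(L)=0$. If $\delta_{RT0}>0$, then $L=\theta$ and $x(L)=1$, so

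$$
\begin{aligned}
q(L)^2\,\Phi(L)&=\delta_{RT0}(\delta_{RT0}+\delta_{TR1})-\lambda Y\\
&=\delta_{RT0}^2+(\delta_{TR1}+\lambda\delta_{PS1})\,\delta_{RT0}-\lambda\delta_{TR1}\delta_{SP0}.
\end{aligned}
$$

The roots of this quadratic in $\delta_{RT0}$ are $C_M$ and a negative number, so $\Phi(L)$ has the sign of $\delta_{RT0}-C_M$. This proves item 1, and shows that $\Phi(s^*)=0$ in item 2.

**The formula.** Suppose $\Phi(s^*)=0$, and put $w:=q(s^*)>0$. Then $Y>0$ by Lemma 4.1. The right side of (3) vanishes, which forces $b<0$ and

$$
Mw^2-(M-1)\beta w-\beta q_0=0.
$$

The constant term is negative, so the only positive root is $w=\big((M-1)\beta+\sqrt\Delta\big)/(2M)$. If $a\ne0$, then

$$
\alpha^*=\frac{\sigma(q_0-w)}{aM}=\frac{\sigma}{2M^2}\cdot\frac{2Mq_0-(M-1)\beta-\sqrt\Delta}{a},
$$

which is $E_+$ for $a<0$ and $E_-$ for $a>0$. If $a=0$, then $R(s)=(\theta\delta_{SP0}+\alpha\delta_{RT0}+bs)/(\sigma q_0)$. The equation $\Phi(M\alpha^*)=0$ becomes $\theta\delta_{SP0}+\alpha\delta_{RT0}+(M+1)b\alpha^*=0$, which gives the last entry of (4). ∎

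**The corrected coefficient.** In our notation, [1, Eq. (29)] is (5) with $4M^2\beta q_0$ in place of $4M\beta q_0$. This is a misprint: the quadratic from which it is derived, [1, Eq. (32)], has the roots (5).

To see that the correction is necessary, take $M=2$, $\delta_{RT0}=0$ and $\alpha=\theta=\delta_{SP0}=\delta_{TR1}=\delta_{PS1}=1$. Then $a=\beta=L=1$, $q_0=3/2$ and $R(s)=(1-s)/(3-s)$. The printed formula gives $\alpha^*=(5-\sqrt{25})/4=0$. This is not an equilibrium, since a deviation to any rate in $(0,1)$ earns positive utility. Formula (5) gives $\alpha^*=(5-\sqrt{13})/4$.

## V. Impact of equilibrium extraction without symmetry

The conclusions of [1] on the survival of the resource concern the symmetric equilibrium. Condition (6) shows that every equilibrium of $\mathcal E_M^*$ has the same effect on the resource.

**Proposition 5.1.** *Under Assumption 1, every Nash equilibrium of $\mathcal E_M^*$ has total extraction $M\alpha^*$, and hence resource level $R(M\alpha^*)$.*

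*1) If $\delta_{RT0}\le C_M$, the symmetric equilibrium is the only equilibrium.*

*2) If $\delta_{RT0}>C_M$, the equilibria are exactly the nonnegative profiles with*

$$
\bar\alpha=\theta\quad\text{and}\quad Y\alpha_i\le\sigma\,\delta_{RT0}(\delta_{RT0}+\delta_{TR1})\ \text{ for all } i. \tag{8}
$$

*There are infinitely many of them when $M\ge2$.*

*Proof.* Averaging (6) over the players gives (7) with $s=\bar\alpha$. Hence $\bar\alpha=s^*$ at every equilibrium.

If $\delta_{RT0}\le C_M$, the proof of Theorem 4.1 gives $\Phi(s^*)=0$ and $Y>0$. The left sides of (6) are nonnegative with average zero, so they all vanish. Since $R'(s^*)<0$, the rates are equal.

If $\delta_{RT0}>C_M$, then $s^*=L=\theta$, and multiplying (6) by $\sigma q(\theta)^2$ gives (8). Since $\Phi(\theta)>0$, these inequalities are strict at the symmetric profile. They therefore hold at all nearby profiles with total $\theta$. ∎

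## VI. Conclusion

Writing the marginal utility in terms of the denominator of the resource level reduces the equilibrium theorem of Vahmian and Paarporn to one identity, one sign check at capacity, and one quadratic with a single positive root. The same first-order condition shows that, for $M\ge2$, the constrained game has asymmetric equilibria exactly when $\delta_{RT0}>C_M$, and that they leave the resource level unchanged. A natural next question is whether this change of variable remains useful when the greedy populations have different extraction costs.
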